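# Sharp Dimension Dependence in the Sample Complexity of Flow Matching with Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching learns a velocity field that carries noise to data, and it allows any noise distribution. For Gaussian noise, Kumar, Nagaraj and Sarkar showed that the field can be learned from a finite class with a nearly dimension-free number of samples. They asked whether their framework extends to flow matching. We show that the guarantee does not extend, and we determine the worst possible loss.

There is a noise density whose log-Hessian is arbitrarily close to the Gaussian one, and for which every estimator needs $d/\mathrm{polylog}(d)$ times as many samples. This holds even for a class of two $O(1)$-Lipschitz, hypercontractive fields, and it is tight up to logarithms. Every light-tailed non-Gaussian noise with i.i.d. coordinates costs a factor of at least $d^{1/2-o(1)}$. The exact power of $d$ is $1$ for Rademacher noise, $1/2$ for Poisson noise and $0$ for exponential noise. The same lower bounds apply to the total variation error of the flow matching minimizer.

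## 1 Introduction

Flow matching [LCB+23, AV23] interpolates between a data point and an independent noise vector, and regresses the velocity of the interpolant on its position. With Gaussian noise this is denoising score matching (DSM). The freedom to use other noise distributions is one of the method's attractions.

The regression labels are $d$-dimensional, so standard arguments give a squared error of about $d\log|\mathcal H|/m$ for $m$ samples and a realizable class $\mathcal H$. Kumar, Nagaraj and Sarkar [KNS25] showed that for DSM with a regular class, the factor $d$ can essentially be removed. Their conclusion proposes flow matching as the next case.

Their proof uses the Markov property of the noising process and Tweedie's formula, both of which are lost for general noise. We show that the result itself is lost too. The factor $d$ can return in full, whatever estimator is used.

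### 1.1 Our Contributions

**(1)** We prove a **nearly linear lower bound for nearly Gaussian noise**, under the Lipschitz and hypercontractivity conditions of [KNS25]. Least squares matches it up to logarithms.

**(2)** We prove a **$d^{1/2-o(1)}$ lower bound for every light-tailed non-Gaussian i.i.d. noise**.

**(3)** We find the **exact exponents** for Rademacher, Poisson and exponential noise. The last shows that (2) needs a tail condition.

**(4)** We show that **the flow matching minimizer pays the same factors in total variation**, even with unlimited noise draws.

### 1.2 Related work

**Learning scores and velocities:** Upper bounds polynomial in $d$ appear in [BMR20, GPPX24] for DSM and in [GTA+25] for flow matching. Gupta et al. [GPPX24] also give hard instances for $L^2$ score estimation that use rare, distant components. Sahoo, Gaur and Aggarwal [SGA26] prove an $\Omega(\epsilon^{-2})$ lower bound for velocity estimation from a Gaussian location family. The preprint [P26] separates learning a distribution from learning its unsmoothed score. Zhou et al. [ZZCL26] study the cost of sampling with non-Gaussian noise.

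**Information and estimation:** Verdú [Ver10] equates integrated Gaussian denoising error with relative entropy, and Atar and Weissman [AW12] give a Poisson analogue. Our Poisson and exponential upper bounds use the loss of [AW12] and the progressive mixture estimator of [YB99]. Hiding a perturbation at frequencies that the noise suppresses is standard in deconvolution [Fan91]. Our discrete example uses Shannon's random coding at capacity, where a window of width $\sqrt d$ is familiar from channel dispersion [PPV10]. Xun and Price [XP26] use random codebooks for query lower bounds in diffusion sampling.

Section 2 defines the problem and Section 3 states the bounds. Section 4 presents the constructions, and Section 5 treats the minimizer. Proofs are in the Appendix.

## 2 Problem setup and preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. Constants $c,C>0$, including those hidden in $\lesssim$ and $\asymp$, never depend on $d$, $m$ or $M$. They are absolute in Theorem 1 and Lemmas 1–3. Elsewhere they may depend on the time interval and the one-dimensional noise law. Targets have finite second moments, and noise laws have finite fourth moments.

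**Flow matching:** Let $X\sim\pi$ and $Z\sim\rho$ be independent in $\mathbb R^d$. We use the schedule of [KNS25]:
$$x_t=\alpha_tX+\sigma_tZ,\qquad \alpha_t=e^{-t},\qquad\sigma_t=\sqrt{1-e^{-2t}}.$$
Since $\dot x_t=-x_t+Z/\sigma_t$, the velocity field is $-x-s_\pi(t,x)$, where
$$s_\pi(t,x)=-\mathbb E[Z\mid x_t=x]/\sigma_t .$$
For standard Gaussian $\rho$, this $s_\pi$ is the score. Fix $0<t_0<T$. The training loss and the error of a field $f$ are
$$\widehat{\mathcal L}(f)=\frac1m\sum_{i=1}^m\int_{t_0}^T\mathbb E_Z\Big\|f(t,\alpha_tX^{(i)}+\sigma_tZ)+\frac Z{\sigma_t}\Big\|^2dt,$$
$$\mathrm{err}(f,\pi)=\int_{t_0}^T\mathbb E\|(f-s_\pi)(t,x_t)\|^2dt .$$

Put $\lambda=\log(\sigma_t/\alpha_t)$, $Y=X+e^\lambda Z$ and $D_\pi=\mathbb E[Z\mid Y]$. The variable $\lambda$ ranges over an interval $I$, whose length we call $W$. Since $d\lambda=dt/\sigma_t^2$,
$$\mathrm{err}(f,\pi)=\int_I\mathbb E\|\widehat D-D_\pi\|^2d\lambda,\qquad \widehat D=-\sigma_tf(t,\alpha_tY).\tag{1}$$
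The straight-line schedule changes (1) only by a weight bounded above and below on $I$.

**Definition 1** (Overhead). For $M\ge2$ and $m\ge\log_2M$, let
$$\mathcal K(\rho)=\frac m{\log M}\ \sup_{|\mathcal P|\le M}\ \inf_{\hat f}\ \max_{\pi\in\mathcal P}\ \mathbb E\,\mathrm{err}(\hat f,\pi).$$
The estimator $\hat f$ sees $m$ independent samples from $\pi$. It knows $\rho$ and the family $\mathcal P$, and it may output any field.

**The Gaussian baseline:** Two known results give $\mathcal K(\mathcal N(0,\mathbf I))\le1$. Put a uniform prior on $\mathcal P$, and let $\hat\pi$ be the average of the posterior predictive laws after $0,1,\dots,m$ samples. Then [YB99]
$$\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)\le\frac{\log M}{m+1},\qquad \frac{d\pi}{d\hat\pi}\le M(m+1),\tag{2}$$
where the second bound comes from the term with no samples. For standard Gaussian noise, $\int_{\mathbb R}\mathbb E_\pi\|D_{\hat\pi}-D_\pi\|^2d\lambda=\mathrm{KL}(\pi\|\hat\pi)$ [Ver10].

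## 3 Main results

We use two regularity conditions from [KNS25]. Each is imposed for all $t\in[t_0,T]$ and all $f\in\mathcal H=\{s_\pi:\pi\in\mathcal P\}$.

**Assumption 1** (Lipschitz class). The map $f(t,\cdot)$ is $L$-Lipschitz.

**Assumption 2** (Hypercontractivity). Under each $\pi\in\mathcal P$, the $L^4$ norm of $\|(f-s_\pi)(t,x_t)\|$ is at most $\kappa$ times its $L^2$ norm.

**Theorem 1** (Nearly Gaussian noise). *Let $d\ge3$, $0<\theta\le\frac12$, $0<t_0\le\frac14$, $T\ge1$ and $\Lambda=T+\log\frac d{\theta t_0}$. There is a density $\rho=e^{-U}$, each coordinate of which is standard Gaussian, such that*
$$(1-\theta)\mathbf I\preceq\nabla^2U\preceq(1+\theta)\mathbf I$$
*and the following hold.*

*(a) $\;c\,\theta^2d/\Lambda^{5/2}\le\mathcal K(\rho)\le C\Lambda(d+\log m)$.*

*(b) For each $m\ge t_0^{-2}$, there is a family of two targets that satisfies Assumptions 1 and 2 with $L,\kappa\le C$. For every estimator, under one of these targets and with probability at least $1/4$,*
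$$\mathrm{err}(\hat f,\pi)\ge\frac{c\,\theta^2d}{\Lambda^{5/2}\,m}.$$
*The same bound holds for the grid error $\sum_j\Delta\,\mathbb E\|(\hat f-s_\pi)(j\Delta,x_{j\Delta})\|^2$ with $\Delta=t_0$.*

**Remark 1.** Take $\Delta=d^{-4}$, $T\asymp\log d$ and $m=d^8$. For Gaussian noise, Theorem 2 of [KNS25] gives grid error $\mathrm{polylog}(d)/m$ for any two exact scores with $L,\kappa=O(1)$. Theorem 1(b) shows that this statement fails by a factor $d/\mathrm{polylog}(d)$, even when $\theta=1/\log d$. That paper also assumes time regularity, but for exact scores its Lemma 10 derives the form needed in its proof from the Lipschitz condition. We do not verify time regularity for our example.

The noise in Theorem 1 depends on $d$. The next two results fix a one-dimensional law $\nu$ and take $\rho=\nu^{\otimes d}$. They place no smoothness condition on the targets, and neither does the Gaussian baseline.

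**Theorem 2** (Light-tailed noise). *Suppose that $\nu$ is neither Gaussian nor a point mass, and that $\int e^{|z|^{1+\gamma}}d\nu<\infty$ for some $\gamma>0$. For every $\epsilon>0$ and all $d\ge d_0(\nu,I,\epsilon)$,*
$$\mathcal K(\nu^{\otimes d})\ge d^{1/2-\epsilon}.$$

**Theorem 3** (Exact exponents). *For all $d$ above an absolute constant, the overhead of $\nu^{\otimes d}$ satisfies:*

| $\nu$ | Overhead |
|---|---|
| Uniform on $\{-1,1\}$ | $\mathcal K\asymp d$ |
| Poisson with mean 1 | $\sqrt d\lesssim\mathcal K\lesssim\sqrt d\,\log^2(dmM)$ |
| Exponential with mean 1 | $\mathcal K\lesssim\log(dm)$ |

**Comparison with prior work:** In the normalization of Definition 1, the lower bound of [SGA26] is a constant. By the baseline, no example with Gaussian noise can give more. The lower bounds above grow polynomially in $d$ and hold for all estimators. For Rademacher noise, they determine the minimax error $d\log M/m$ up to constants.

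## 4 Technical results

Each lower bound comes from a small reweighting of the target that moves the field a long way. Call $(\pi,\phi)$ a *pair* if $\pi$ has a density, $|\phi|\le1$ and $\mathbb E_\pi\phi=0$. Define
$$\psi=\mathbb E[\phi(X)\mid Y],\qquad\Gamma=\mathrm{Cov}(\phi(X),Z\mid Y),\qquad V=\int_I\mathbb E\|\Gamma\|^2d\lambda .$$
We call $V$ the *sensitivity* of the pair. Let $\pi^\eta=(1+\eta\phi)\pi$. By Bayes' rule, passing from $\pi$ to $\pi^\eta$ multiplies the density of $Y$ by $1+\eta\psi$, and
$$D_{\pi^\eta}=D_\pi+\frac{\eta\,\Gamma}{1+\eta\psi}.\tag{3}$$

**Lemma 1** (Sensitivity bounds overhead). *Every pair satisfies $\mathcal K(\rho)\ge cV$.*

To make $V$ large, we place the same hidden sign in many blocks. Suppose the noise consists of $n$ i.i.d. blocks. Let $(g,\phi)$ be a pair on one block with $|\phi|\le\frac12$. Write $A$ and $B$ for its $\psi$ and $\Gamma$, and $A_i,B_i$ for their values on block $i$.

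Draw a uniform sign $b$, and then draw $X$ from $((1+b\phi)g)^{\otimes n}$. Let $\Pi$ be the law of $X$, and let $\Phi=\mathbb E[b\mid X]$. Under $\Pi^\eta=(1+\eta\Phi)\Pi$, the sign has mean $\eta$. Any leftover coordinates receive independent standard Gaussian data, which does not affect $V$.

**Lemma 2** (Tensorization). *Block $i$ of $D_{\Pi^\eta}$ equals*
$$D_g(Y_i)+B_i\,\frac{\psi^\eta-A_i}{1-A_i^2},\qquad\psi^\eta=\tanh\Big(\operatorname{artanh}\eta+\sum_j\operatorname{artanh}A_j\Big).\tag{4}$$
*At every $\lambda$ where $n\,\mathbb E_gA^2\le1/100$, the pair $(\Pi,\Phi)$ satisfies $\mathbb E\|\Gamma\|^2\ge cn\,\mathbb E_g\|B\|^2$.*

We therefore want a perturbation that barely changes the density of $Y$ but does change the velocity. It must do so over a long range of noise levels.

For Theorem 1, blocks are two-dimensional. With large absolute constants $C_0,C_1$, set
$$r^2=C_0\Lambda,\qquad a=\frac\theta{4r^2},\qquad\xi=\frac{r\alpha_{t_0}}{\sigma_{t_0}},\qquad R=\frac{C_1dr^4}{\theta t_0^2}.$$
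The noise on one block has density
$$\frac1{2\pi}e^{-\|z\|^2/2}\,(1+a\chi(z)),\qquad\chi(z)=\sin(rz_1)\sin z_2.\tag{5}$$
Take $g(x)\propto e^{-x_1^2/2}\operatorname{sech}(x_2/R)$ and $\phi(x)=\frac12\sin(\xi x_1)$. Near time $t_0$, the oscillations in the data and the noise resonate. This shifts the conditional mean of $Z_2$, and the wide law of $X_2$ conceals the shift.

**Lemma 3** (Resonance). *Regard $A$ and $B$ as functions of $x=x_t\in\mathbb R^2$. For all $t\in[t_0,T]$ and all $x$,*
$$|A|,\quad\|\nabla_xA\|,\quad\|B-\beta_t\cos(k_tx_1)e_2\|\ \le\ \delta_t:=\frac{\alpha_t\,a\,t_0}{100\,d},$$
*where $k_t=\xi\alpha_t+r\sigma_t$ and $\beta_t=-\frac a4\exp\big(-\frac12-\frac12(\xi\sigma_t-r\alpha_t)^2\big)$.*

In Theorem 2 we cannot choose the noise. A complex zero of its Laplace transform conceals a perturbation at a single noise level. By combining $k$ coordinates through roots of unity, we conceal it to order $k$ in $\lambda$, while its effect on the velocity stays of order one. Here $|\cdot|$ is the maximum norm.

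**Lemma 4** (Concealment to any order). *Let $\nu$ be as in Theorem 2, let $k\ge1$, and let $Z\sim\nu^{\otimes k}$. There are constants $c_0\in(0,\frac12]$ and $K\ge1$, and a continuous $h:\mathbb R^k\to\mathbb R$ with $|h(x)|\le Ke^{K|x|}$, such that for $|\lambda|\le c_0$:*

1. *$|\mathbb E\,h(y-e^\lambda Z)|\le K|\lambda|^ke^{K|y|}$ for all $y$;*
2. *$\mathbb E[Z_1h(y-e^\lambda Z)]\ge1$ for $|y|\le c_0$.*

Discrete noise allows a different construction. The entropy of $e^\lambda Z$ does not depend on $\lambda$, so a single random code can sit at its decoding threshold at every noise level.

**Lemma 5** (Random supports). *Let $\nu$ be supported on $\mathbb Z$ with variance one, and write $\rho(z)$ for the mass function of $\nu^{\otimes d}$. Suppose that $0<ew\le1/50$ and $\mathbb P(\rho(Z)\le ew)\ge1/8$. Let*
$$\mathcal S=\{z:\ w\le\rho(z)\le ew,\ \ \|z-\mathbb EZ\|^2\ge d/2\}.$$
*For $d$ above an absolute constant, some pair has $V\ge c\,d\,\rho(\mathcal S)$.*

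## 5 Consequences for the flow matching minimizer

Velocity error might seem too strict a criterion, since distant fields can belong to similar targets. However, the sensitive direction also adds variance to the training loss. This can make the minimizer reject the true target in favour of one that is easily distinguished from it.

**Theorem 4** (Total variation error). *Let $\rho$ be a noise law for which Theorems 1–3 give a lower bound on $\mathcal K$, and call that bound $\underline{\mathcal K}$. For all sufficiently large $m$, there are targets $\pi_0,\pi_1$ with*
$$\mathrm{TV}(\pi_0,\pi_1)^2\ge\frac{c\,\underline{\mathcal K}}{Wm}$$
*such that $m$ samples from $\pi_0$ give $\widehat{\mathcal L}(s_{\pi_1})<\widehat{\mathcal L}(s_{\pi_0})$ with probability at least $0.15$.*

On the same data, the likelihood ratio test errs with probability at most $e^{-m\mathrm{TV}^2/2}$. For Rademacher noise this is $e^{-cd}$.

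## 6 Conclusion

The dimension-free rate of [KNS25] does not extend to flow matching in general. A uniformly small change in the log-Hessian of the noise can restore the factor $d$, up to logarithms. Among i.i.d. noises, the exponents $0$, $1/2$ and $1$ all occur.

Two questions remain. We do not know whether the exponent in Theorem 2 is attained within its class, since Poisson tails lie just outside it. We also do not know whether Theorem 2 holds under Assumptions 1 and 2 with constant $L$ and $\kappa$.

# Appendix

Appendix A proves the two reductions. Appendices B–D prove the lower bounds, Appendix E the upper bounds, and Appendix F proves Theorem 4.

## A Reductions

**Proof of Lemma 1.** We use Assouad's method. Let $J=\lfloor\log_2M\rfloor$ and $\eta=\frac14\sqrt{J/m}\le\frac14$. For $\tau\in\{\pm1\}^J$, let $\pi_\tau$ be the average over $j\le J$ of $\pi^{\tau_j\eta}$ translated by $jue_1$, where $u$ is large.

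We have $\mathrm{KL}(\pi^\eta\|\pi^{-\eta})\le\chi^2(\pi^\eta\|\pi^{-\eta})\le16\eta^2/3$. If $\tau,\tau'$ differ in one coordinate, convexity gives $\mathrm{KL}(\pi_\tau\|\pi_{\tau'})\le1/(3m)$. By Pinsker's inequality, their $m$-sample laws are within total variation $1/2$.

Let $p$ be the density of $Y$ under $\pi$. Choose a ball $\Omega$ with $\int_I\int_\Omega\|\Gamma\|^2p\ge V/2$. For a field $F$, define
$$\|F\|_j^2=\int_I\int_\Omega\|F(\lambda,y+jue_1)\|^2\,p\,dy\,d\lambda .$$
For large $u$ the translates of $\Omega$ are disjoint, so
$$\mathrm{err}(\hat f,\pi_\tau)\ge\frac3{4J}\sum_j\|\widehat D-D_{\pi_\tau}\|_j^2 .$$

On the $j$th translate of $I\times\Omega$, consider what the other components contribute to the densities of $\mathbb P(Y\in dy)$ and $\mathbb E[Z;Y\in dy]$. These contributions tend to zero in $L^1$ as $u\to\infty$. Hence the recentred field $D_{\pi_\tau}$ converges to $D_{\pi^{\tau_j\eta}}$ in $p\,dy\,d\lambda$-measure.

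By (3), $\|D_{\pi^\eta}-D_{\pi^{-\eta}}\|\ge2\eta\|\Gamma\|$. For large $u$, Fatou's lemma therefore gives $\|D_{\pi_\tau}-D_{\pi_{\tau'}}\|_j^2\ge\eta^2V$ whenever $\tau,\tau'$ differ only at $j$. For such neighbours,
$$\mathbb E_\tau\|\widehat D-D_{\pi_\tau}\|_j^2+\mathbb E_{\tau'}\|\widehat D-D_{\pi_{\tau'}}\|_j^2\ge\tfrac12\eta^2V(1-\mathrm{TV})\ge\tfrac14\eta^2V .$$
Summing over $j$ and averaging over $\tau$ gives risk at least $3\eta^2V/32$. ∎

**Proof of Lemma 2.** Let $Q$ be the law of $Y$ under $g^{\otimes n}$. Given $b$, the blocks are independent and $Y$ has density $\prod_j(1+bA_j)$ relative to $Q$. By (3), the noise in block $i$ has conditional mean
$$D_g(Y_i)+\frac{bB_i}{1+bA_i}=D_g(Y_i)+B_i\frac{b-A_i}{1-A_i^2}$$
given $(Y,b)$. Under $\Pi^\eta$, Bayes' rule gives $\mathbb E[b\mid Y]=\psi^\eta$, which proves (4). Since $b$ is independent of $Z$ given $X$,
$$\Gamma_i=\mathrm{Cov}(b,Z_i\mid Y)=\big(1-(\psi^0)^2\big)\frac{B_i}{1-A_i^2}.$$

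Under $Q$, the two products $\prod_{j\ne i}(1\pm A_j)$ have mean one and variance at most $e^{1/100}-1$. By Chebyshev's inequality, both lie in $[\frac12,\frac32]$ with probability at least $0.9$. This event is independent of $Y_i$.

On this event both full products lie in $[\frac14,\frac94]$. So $|\psi^0|\le\frac45$, and the law of $Y$ under $\Pi$ has density at least $\frac14$ relative to $Q$. Thus $\mathbb E\|\Gamma_i\|^2\ge c\,\mathbb E_g\|B\|^2$. Sum over $i$. ∎

## B Nearly Gaussian Noise

Use $n=\lfloor(d-1)/2\rfloor$ independent copies of (5), and standard Gaussian noise in the remaining coordinates. Since $\chi$ is odd in each variable, every coordinate is standard Gaussian. Both $\|\nabla\chi\|^2$ and $\|\nabla^2\chi\|$ are at most $r^2+1$, so
$$\|\nabla^2\log(1+a\chi)\|\le\frac{a(r^2+1)}{(1-a)^2}\le\theta .$$

We drop the subscript $t$. Note that $\sigma^2\ge t_0$, $r\le\xi\le r/\sqrt{t_0}$ and $\xi\sigma\ge r\alpha_{t_0}\ge3r/4$.

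Since $g$ is log-concave, the posterior of $Z$ on one block is $\frac12$-strongly log-concave. Under such a law, 1-Lipschitz functions are sub-Gaussian about their means, with an absolute constant [BGL14]. Writing the posterior as a law of $X$ and differentiating gives
$$\nabla_x\mathbb E[h(X,Z)\mid x]=\sigma^{-1}\big(\mathbb E[\nabla_zh\mid x]-\mathrm{Cov}(h,\nabla U(Z)\mid x)\big).\tag{6}$$
Both facts also hold with Gaussian noise in place of (5).

**Proof of Lemma 3.** Let $\langle\cdot\rangle$ denote the posterior expectation for data $g$ and *Gaussian* noise. Under it the two coordinates are independent, and
$$Z_1=\sigma x_1+\alpha G,\qquad X_1=\alpha x_1-\sigma G,\qquad G\sim\mathcal N(0,1).$$
The true posterior has relative density $(1+a\chi)/N$, where $N=1+a\langle\sin rZ_1\rangle\langle\sin Z_2\rangle\in[\frac12,\frac32]$. In particular, $\|D_g-\langle Z\rangle\|\le C$. Therefore
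$$\begin{aligned}NA&=\langle\phi\rangle+a\langle\phi\sin rZ_1\rangle\langle\sin Z_2\rangle,\\ N\,(B\cdot e_1)&=\alpha\langle G\phi\rangle+a\alpha\langle G\phi\sin rZ_1\rangle\langle\sin Z_2\rangle+O(|A|),\\ N\,(B\cdot e_2)&=a\langle\phi\sin rZ_1\rangle\,\big\langle(Z_2-\langle Z_2\rangle)\sin Z_2\big\rangle+O(|A|).\end{aligned}\tag{7}$$
All these averages are $O(1)$. Those appearing in $N$ and $NA$ have gradients $O(\xi)$; for $\langle\sin Z_2\rangle$ this follows from (6). Moreover,
$$\phi\sin rZ_1=\tfrac14\cos(\xi X_1-rZ_1)-\tfrac14\cos(\xi X_1+rZ_1).$$

As functions of $G$, the function $\phi$ and these two cosines are sinusoids with frequencies $\xi\sigma$, $\xi\sigma+r\alpha$ and $\xi\sigma-r\alpha$. If a frequency is at least $r/3$, the sinusoid's averages against $1$ and $G$ are $O(e^{-r^2/20})$. Differentiating in $x_1$ costs a further factor $O(\xi)$. The first two frequencies always exceed $r/3$. There are two cases for the third.

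*Case $\sigma/\alpha>2\sigma_{t_0}/\alpha_{t_0}$.* Here $r\alpha\le\xi\sigma/2$, so the third frequency also exceeds $r/3$. By (7), all of $A$, $\nabla A$, $B$ and $\beta_t$ are $O(\xi e^{-r^2/20})$.

*Case $\sigma/\alpha\le2\sigma_{t_0}/\alpha_{t_0}$.* Here $\sigma/\alpha\le2$, so $\alpha\ge1/\sqrt5$. Under $\langle\cdot\rangle$, the density of $Z_2$ is proportional to
$$e^{-z^2/2}\operatorname{sech}\frac{x_2-\sigma z}{\alpha R}.$$
The logarithm of the second factor has derivatives $O(1/R)$ in both $z$ and $x_2$. Hence, uniformly in $x$, the quantities
$$\langle\sin Z_2\rangle,\qquad\partial_{x_2}\langle\sin Z_2\rangle,\qquad\langle Z_2\rangle,\qquad\langle Z_2\sin Z_2\rangle-e^{-1/2}$$
are $O(1/R)$. The only term of (7) that is not small is
$$-\tfrac a4e^{-1/2}\langle\cos(\xi X_1+rZ_1)\rangle=\beta_t\cos(k_tx_1).$$
All errors, and $\nabla A$, are $O\big(\xi(e^{-r^2/20}+1/R)\big)$.

In both cases the errors are at most $\delta_t$ once $C_0$ and $C_1$ are large. ∎

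**Proof of the lower bound in Theorem 1(a).** Under $g$ we have $x_1\sim\mathcal N(0,1)$, so $\mathbb E\cos^2(k_tx_1)\ge\frac12$. Lemma 3 gives
$$(\mathbb E_g\|B\|^2)^{1/2}\ge|\beta_t|/\sqrt2-\delta_t.\tag{8}$$
Let $\lambda_0=\min I$. The interval $[\lambda_0,\lambda_0+1/r]$ lies in $I$, and on it
$$0\le\xi\sigma-r\alpha=r\alpha(e^{\lambda-\lambda_0}-1)\le2 .$$
There the right side of (8) is at least $a/100$. Also $n\,\mathbb E_gA^2\le n\delta_t^2\le1/100$. Lemma 2 gives $V\ge cna^2/r\ge c'\theta^2d/\Lambda^{5/2}$, and Lemma 1 applies. ∎

**Proof of Theorem 1(b).** Let $\eta=1/(4\sqrt m)\le t_0/4$. Take $\pi^\pm=\Pi^{\pm\eta}\otimes\mathcal N(\pm\eta,1)$, with one more standard Gaussian coordinate if $d$ is even.

*Lipschitz bound.* Differentiating the posterior in its two parametrizations gives
$$\nabla D_g=\sigma^{-1}\big(\mathbf I-\mathrm{Cov}(Z,\nabla U(Z)\mid x)\big)=\alpha^{-1}\mathrm{Cov}(Z,\nabla\log g(X)\mid x).$$
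Given $x$, the map $Z\mapsto\nabla\log g(X)$ is $(\sigma/\alpha)$-Lipschitz. Hence
$$\|\nabla D_g\|\le C\min(1/\sigma,\sigma/\alpha^2)\le C'\sigma .$$
Also $\|B\|\le C$. By (6), $-\sigma\nabla B$ is the joint third central moment of $\phi$, $Z$ and $\nabla U(Z)$, so $\|\nabla B\|\le C/\sigma$.

By Lemma 3, the coefficient of $B_i$ in (4) has size $O(\eta+n\delta_t)=O(t_0)$ and gradient $O(\sqrt n\,\delta_t)$. The Jacobian of the second term in (4) is thus a block-diagonal matrix of norm $O(t_0/\sigma)$, plus a matrix of Frobenius norm $O(n\delta_t)$. Both norms are $O(\sigma)$. The Gaussian coordinates have derivative $\sigma$. So $s_{\pi^\pm}=-D_{\pi^\pm}/\sigma$ is $C$-Lipschitz.

*Hypercontractivity.* We have $\sum_i|A_i|\le1/100$. Hence $\psi^\eta-\psi^{-\eta}\asymp\eta$, and under either target the noised blocks have density in $[\frac12,2]$ relative to their product law $Q$ under $g^{\otimes n}$. The shifted Gaussian coordinate contributes a difference of size $2\eta\alpha\sigma$. Thus
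$$\|D_{\pi^+}-D_{\pi^-}\|^2\asymp\eta^2\Theta,\qquad\Theta=\alpha^2\sigma^2+\sum_i\|B_i\|^2.\tag{9}$$
Independence gives $\mathrm{Var}_Q\Theta\le\sup\|B\|^2\cdot\mathbb E_Q\Theta$. By (8) and $\delta_t\le\alpha\sigma$,
$$\sup\|B\|\le|\beta_t|+\delta_t\le C(\mathbb E_Q\Theta)^{1/2}.$$
So $\mathbb E_Q\Theta^2\le C(\mathbb E_Q\Theta)^2$, which gives Assumption 2 under both targets.

*Error.* We have $\mathrm{KL}(\pi^+\|\pi^-)\le16\eta^2/3+2\eta^2\le1/(2m)$. The two sample laws are therefore within total variation $1/2$.

Measure distances between fields in $L^2$ of the pointwise minimum of the two densities of $x_t$. By (9) and the window from part (a), the two fields are at squared distance at least $c\eta^2na^2/r$. On the grid, the first time alone contributes $c\eta^2na^2$, because $\Delta/\sigma_\Delta^2\ge\frac12$.

The events that $\hat f$ is closer than half this distance to $s_{\pi^+}$, or to $s_{\pi^-}$, are disjoint. So one of them fails with probability at least $1/4$ under its own target. ∎

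## C Light-Tailed Noise

**Proof of Lemma 4.** The function $\hat\nu(w)=\int e^{-wz}d\nu$ is entire and of finite order, because $|wz|\le|z|^{1+\gamma}+|w|^{1+1/\gamma}$.

By Hadamard's theorem, a zero-free entire function of finite order is the exponential of a polynomial. By Marcinkiewicz's theorem, a characteristic function of that form belongs to a Gaussian or a point mass [Luk70]. So $\hat\nu$ has a zero $\zeta\ne0$, of some multiplicity $q$. Write $\hat\nu(\zeta e^s)=s^qE(s)$, where $E$ is entire and $E(0)\ne0$.

Let $\omega=e^{2\pi i/k}$ and $w_j(u)=\zeta e^{-\omega^ju}$ for $1\le j\le k$. Define
$$h_0(x)=\frac1{2\pi i}\oint_{|u|=1}e^{\sum_jw_j(u)x_j}\,\frac{du}{u^{kq}} .$$
This function grows at most exponentially. Since $\prod_j(\lambda-\omega^ju)=\lambda^k-u^k$,
$$\mathbb E\,h_0(y-e^\lambda Z)=\frac1{2\pi i}\oint_{|u|=1}\frac{(\lambda^k-u^k)^q}{u^{kq}}\;e^{\sum_jw_j(u)y_j}\prod_jE(\lambda-\omega^ju)\,du .$$
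On the contour, the fraction equals $(-1)^q+O(|\lambda|^k)$. The constant term contributes zero, because the rest of the integrand is entire. This proves item 1.

At $\lambda=0$ and $y=0$,
$$\mathbb E[Z_1h_0(-Z)]=-\frac1{2\pi i}\oint_{|u|=1}\hat\nu'(w_1(u))\prod_{j>1}\hat\nu(w_j(u))\,\frac{du}{u^{kq}} .$$
The numerator vanishes at $u=0$ to order exactly $(q-1)+(k-1)q=kq-1$. So the integral is nonzero. Multiply $h_0$ by a complex constant to make this value $2$, and let $h$ be the real part. Item 2 follows by continuity. ∎

**Proof of Theorem 2.** Rescaling $X$ translates $\lambda$, so we may assume that $0$ is interior to $I$. Fix $k>2/\epsilon$, and let $h$ be given by Lemma 4. Put
$$n=\lfloor d/k\rfloor,\qquad\delta=\frac1{10\sqrt n},\qquad R=(\log n)^{1/(1+\gamma/2)},\qquad H=Ke^{KR}=n^{o(1)}.$$
We work with $|\lambda|\le n^{-1/k}$. Call a quantity *negligible* if it decays faster than every power of $n$. By the tail assumption, $\mathbb E[e^{K'|Z|};\,e^\lambda|Z|>R/8]$ is negligible for each fixed $K'$.

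Since $h$ need not be integrable, we truncate it, and we cover the boundary of the truncation with a heavy shell of data. Let $\tilde h$ equal $h$ on $\{|x|\le R\}$, a constant on $\{R<|x|\le2R\}$, and zero elsewhere. Choose the constant so that $\int\tilde h=0$. Then $|\tilde h|\le H$. Define
$$g=\frac1N\big(\delta\,\mathbf 1\{|x|\le R/4\}+\mathbf 1\{R/4<|x|\le2R\}\big),\qquad g\phi=\frac{\delta\,\tilde h}{2HN},$$
where $N\in[1,(4R)^k]$ normalizes $g$. Then $\mathbb E_g\phi=0$ and $|\phi|\le\frac12$. On the shell, $|\phi|\le\delta/2$.

Let $p$ be the density of $Y$ under $g$. Then
$$pA=\frac\delta{2HN}\mathbb E\,\tilde h(y-e^\lambda Z),\qquad pB=\frac\delta{2HN}\mathbb E[Z\tilde h(y-e^\lambda Z)]-pA\,D_g.\tag{10}$$
For $|y|\le R/2$, replacing $\tilde h$ by $h$ changes both expectations negligibly.

*Bound on $A$.* Use $A^2\le\mathbb E[\phi^2\mid Y]$ where $|Y|>R/2$. Elsewhere use $A^2\le|A|$, (10) and item 1 of Lemma 4. This gives
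$$\mathbb E_gA^2\le\delta^2/4+\delta R^k|\lambda|^k+\text{negligible}.$$
Hence $n\,\mathbb E_gA^2\le1/400+o(1)$.

*Bound on $B$.* For $|y|\le c_0$, the shell contributes negligibly, so $p=(1+o(1))\delta/N$ and $D_g=\mathbb EZ+o(1)$. By (10) and Lemma 4, $A=o(1/H)$ and $B\cdot e_1\ge1/(4H)$ there. Therefore
$$\mathbb E_g\|B\|^2\ge\frac{(2c_0)^k\,\delta}{32NH^2}=n^{-1/2-o(1)} .$$

Apply Lemma 2 and integrate over $|\lambda|\le n^{-1/k}$. This gives $V\ge n^{1/2-1/k-o(1)}$, and Lemma 1 completes the proof. ∎

## D Discrete Noise

**Proof of Lemma 5.** Tile a large cube $\Omega$ with cubes of side less than $\min_Ie^\lambda$. Keep each tile independently with probability $w$, and give each tile an independent uniform sign. Let $\pi$ be uniform on the kept tiles, let $\mathsf v$ be their total volume, and let $\phi$ be the sign.

At the end we replace $\phi$ by $(\phi-\mathbb E_\pi\phi)/2$, which makes it a pair and divides $V$ by four. Averaging over the construction,
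$$\mathbb E[\mathsf vV]=w\int_\Omega\int_I\sum_{z_0}\rho(z_0)\,\mathbb E\big[\|\Gamma(x+e^\lambda z_0)\|^2\;\big|\;x\text{ is kept}\big]\,d\lambda\,dx.\tag{11}$$

Fix $x$, $\lambda$ and $z_0\in\mathcal S$, and condition on $x$ being kept. The posterior of $Z$ has weights proportional to
$$P_z=\rho(z)\,\mathbf 1\{x+e^\lambda(z_0-z)\text{ is kept}\}.$$
Different $z$ correspond to different tiles. Let $\Sigma=\sum_{z\ne z_0}P_z$. Averaging over the signs removes the cross terms, so
$$\mathbb E_{\rm signs}\|\Gamma\|^2\ge\Big(\frac{\rho(z_0)}{\rho(z_0)+\Sigma}\Big)^2\|z_0-D_\pi\|^2.\tag{12}$$

Choose a finite set of atoms $z$ with $\rho(z)\le ew$ and total mass at least $0.12$. The set $\mathcal S$ is also finite. If $\Omega$ is large enough, at least half of the points $x\in\Omega$ satisfy $x+e^\lambda(z_0-z)\in\Omega$ for all these $z$, all $z_0\in\mathcal S$ and all $\lambda\in I$. Consider such an $x$.

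The chosen atoms other than $z_0$ contribute to $\Sigma$ a variable with mean $\mu\ge w/10$ and variance at most $ew\mu$. The Paley–Zygmund inequality gives
$$\mathbb P(\Sigma\ge w/20)\ge\frac1{4(1+10e)}>\frac1{113}.$$
Let $u$ be the unit vector along $z_0-\mathbb EZ$, and let $\Sigma'=\sum_{z\ne z_0}P_z\,|\langle z-\mathbb EZ,u\rangle|$. Both $\Sigma$ and $\Sigma'$ have mean at most $w$. By Markov's inequality, the event
$$w/20\le\Sigma\le500w,\qquad\Sigma'\le500w$$
has probability at least $1/113-2/500>0$. On it, the fraction in (12) is at least $1/503$, and for large $d$,
$$\langle z_0-D_\pi,u\rangle\ge\frac{\Sigma\,\|z_0-\mathbb EZ\|-\Sigma'}{\rho(z_0)+\Sigma}\ge c\sqrt d .$$

Now (11) gives $\mathbb E[\mathsf vV]\ge c\,d\,\rho(\mathcal S)\,\mathbb E\mathsf v$. Some realization with $\mathsf v>0$ therefore has $V\ge c\,d\,\rho(\mathcal S)$. ∎

**Proof of the lower bounds in Theorem 3.** For Rademacher noise, take $w=2^{-d}$. Then $\rho(\mathcal S)=1$.

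For Poisson noise, $-\log\rho(Z)$ is an i.i.d. sum with mean $\mu_d\asymp d$ and standard deviation $v_d\asymp\sqrt d$. By the central limit theorem, for large $d$ it exceeds $\mu_d+v_d$ with probability above $1/8$, and it lies in $[\mu_d,\mu_d+v_d]$ with probability above $1/3$. Also, $\|Z-\mathbb EZ\|^2\ge d/2$ with probability tending to one.

By pigeonhole, some $u\in[\mu_d,\mu_d+v_d]$ gives $\rho(\mathcal S)\ge c/\sqrt d$ for $w=e^{-u-1}$. This $w$ satisfies the hypotheses of Lemma 5. In both cases, apply Lemmas 5 and 1. ∎

## E Upper Bounds

**Least squares.** For each sample, draw a fresh $Z$ and a uniform $\lambda\in I$. Let $Z^K=Z\,\mathbf 1\{\|Z\|\le K\}$. Regress $Z^K$ on $(\lambda,Y)$ over the $M$ functions $\mathbb E_\pi[Z^K\mid Y]$, for $\pi\in\mathcal P$.

Consider a candidate at squared $L^2$ distance $v$ from the true regression function. Its excess loss has mean $v$, magnitude at most $4K^2$, and second moment at most $16K^2v$. By Bernstein's inequality, it is selected with probability at most $e^{-cmv/K^2}$. Take a union bound, integrate the tail, and use Jensen's inequality for the truncation. This gives
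$$\mathbb E\,\mathrm{err}\le CW\Big(\frac{K^2\log M}m+\mathbb E\big[\|Z\|^2;\|Z\|>K\big]\Big).$$

For Rademacher noise, take $K^2=d$. For Theorem 1(a), strong log-concavity makes the last term at most $1/m$ when $K^2=C(d+\log m)$, and $W\le\Lambda$. ∎

**Poisson and exponential noise.** Condition on the training data, and take $\hat\pi$ from (2). Write $\mathbb E$ and $\widehat{\mathbb E}$ for expectations with $X\sim\pi$ and $X\sim\hat\pi$, and abbreviate $\mathrm{KL}=\mathrm{KL}(\pi\|\hat\pi)$.

Let $f=d\pi/d\hat\pi\le F:=M(m+1)$. The likelihood ratio of $Y$ is $\ell=\widehat{\mathbb E}[f\mid Y]$. Define
$$\mathsf b(u,v)=u\log(u/v)-u+v\ \ge\ (\sqrt u-\sqrt v)^2,\qquad\Psi=\mathsf b(f(X),\ell(Y)).$$
Then $\widehat{\mathbb E}\Psi=\mathrm{KL}-\mathbb E\log\ell\le\mathrm{KL}$. Since $\log u\le\sqrt u$, we also have $\Psi\le F\sqrt{f/\ell}+F$, and so $\widehat{\mathbb E}\Psi^2\le4F^2$.

Put $a_i=\mathbb E[Z_i\mid Y]$ and $\hat a_i=\widehat{\mathbb E}[Z_i\mid Y]$. The measure $z_i\rho(dz)$ is the law of $Z+\xi e_i$. Here $\xi=1$ in the Poisson case, and $\xi$ is an independent exponential variable in the exponential case. Weighting the two laws of $Y$ by $a_i$ and $\hat a_i$ therefore applies the same Markov kernel to both. Data processing gives
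$$\mathbb E[a_i\log(\ell a_i/\hat a_i)]\le\mathbb E\log\ell .$$
Since $Z_i$ has mean one and is independent of $X$,
$$\widehat{\mathbb E}[(Z_i-1)\Psi]=\mathbb E\big[(1-a_i)\log\ell+\hat a_i-a_i\big]\ge\mathbb E\,\mathsf b(a_i,\hat a_i).$$

Output $\widehat D_i=\min(\hat a_i,K)$, with $K=4\log(2dm)$. If $a_i\le K$, then $(a_i-\widehat D_i)^2\le4K\,\mathsf b(a_i,\hat a_i)$. Otherwise $(a_i-\widehat D_i)^2\le a_i^2$, and Jensen's inequality gives $\mathbb E[a_i^2;a_i>K]\le Ce^{-K/4}\,\mathbb Ee^{Z_i/2}$. With $S=\sum_i(Z_i-1)$, we obtain
$$\mathrm{err}\le4K\int_I\widehat{\mathbb E}[S\Psi]\,d\lambda+\frac{CW}m.\tag{13}$$

*Poisson case.* Let $\tau=C\sqrt d\log(dmM)$. By Cauchy–Schwarz and the Chernoff bound for $S$,
$$\widehat{\mathbb E}[S\Psi]\le\tau\,\mathrm{KL}+2F\,\mathbb E[S^2;S>\tau]^{1/2}\le\tau\,\mathrm{KL}+1/m .$$
Now apply (13) and (2).

*Exponential case.* Let $G(\lambda)=\widehat{\mathbb E}\Psi\in[0,\mathrm{KL}]$. For $0<c<1$, a standard exponential variable has the law of $cE+\xi E'$, where $E,E'$ are standard exponentials, $\xi$ is Bernoulli$(1-c)$, and all three are independent. Increasing $\lambda$ thus adds independent noise to $Y$. By data processing, $G$ is nondecreasing.

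Conditional expectation minimizes the expected value of $\mathsf b$ over its second argument. Using the function $\ell$ from level $\lambda$ at level $\lambda-h$, and changing the law of the noise, gives
$$G(\lambda-h)\le\widehat{\mathbb E}\Big[\Psi\,e^{dh-(e^h-1)\sum_iZ_i}\Big]=G(\lambda)-h\,\widehat{\mathbb E}[S\Psi]+o(h).$$
The expansion holds by dominated convergence, since $\Psi\in L^2$. So $\widehat{\mathbb E}[S\Psi]\le G'(\lambda)$ almost everywhere, and the integral in (13) is at most $\mathrm{KL}$. Apply (2). ∎

## F The Flow Matching Minimizer

**Proof of Theorem 4.** The constructions above give a pair $(\pi,\phi)$ on the first $d-1$ coordinates with $V\ge c\underline{\mathcal K}$. The last noise coordinate is independent of the others. Let $v$ be its variance, and set
$$\pi_0=\pi\otimes\mathrm{Unif}\{\pm1\},\qquad\tilde\phi=\phi+\sqrt{V/(Wv)}\,X_d,\qquad\pi_1=(1+\eta\tilde\phi)\pi_0,$$
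with $\eta=m^{-1/2}$. For large $m$, $\pi_1$ is a probability law. The event $\{X_d=1\}$ shows that $\mathrm{TV}(\pi_0,\pi_1)^2\ge V/(4Wvm)$.

Under $\pi_0$, let $\tilde\Gamma=\mathrm{Cov}(\tilde\phi,Z\mid Y)$ and $\tilde V=\int_I\mathbb E\|\tilde\Gamma\|^2d\lambda$. The first $d-1$ coordinates of $\tilde\Gamma$ equal $\Gamma$. By Cauchy–Schwarz, the last coordinate contributes at most $V$, so $\tilde V\le2V$.

Let $F=D_{\pi_1}-D_{\pi_0}$. Then $m\big(\widehat{\mathcal L}(s_{\pi_1})-\widehat{\mathcal L}(s_{\pi_0})\big)=\sum_i\ell(X^{(i)})$, where
$$\ell(X)=\int_I\mathbb E\big[\|F\|^2-2\langle F,Z-D_{\pi_0}\rangle\;\big|\;X\big]\,d\lambda .$$
By (3), $\mathbb E\ell=\eta^2(\tilde V+o(1))$. Since $Z$ has a finite fourth moment, $\ell/\eta\to-2h$ in $L^2$, where
$$h(X)=\int_I\mathbb E\big[\langle\tilde\Gamma,Z-D_{\pi_0}\rangle\;\big|\;X\big]\,d\lambda .$$
We have $\mathbb Eh=0$ and
$$\mathbb E[h\phi]=\int_I\mathbb E\langle\tilde\Gamma,\mathrm{Cov}(\phi,Z\mid Y)\rangle\,d\lambda=V .$$
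As $|\phi|\le1$, it follows that $\mathbb Eh^2\ge V^2$.

By the central limit theorem, $\sum_i\ell(X^{(i)})$ converges in law to $\mathcal N(\tilde V,4\mathbb Eh^2)$. The mean of this limit is at most its standard deviation. It is therefore negative with probability at least $\mathbb P(\mathcal N(0,1)<-1)>0.15$. ∎
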